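# SHARP CONVERGENCE ORDERS OF THE CONSTRAINED LEVENBERG–MARQUARDT METHOD WITH THE FISCHER–BURMEISTER FUNCTION UNDER THE INDEX ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Strasdat proved that a constrained Levenberg–Marquardt method for the Fischer–Burmeister reformulation $T(z)=0$ of a complementarity system converges locally with R-order 4/3 under their Index Error Bound Condition. We determine how far this can be improved under the same condition. First, we find the largest exponent $\theta_\nu$ for which $\|T(z^\nu)\|=O(\|T(z^0)\|^{\theta_\nu})$ can be guaranteed for all such systems and all starting points near the solution. The maximum is taken over all regularization parameters in $(0,1]$ that keep the iterates near the solution. We have $\theta_1=8/5$, and $\theta_\nu$ grows like $\kappa^\nu$ with $\kappa=(1+\sqrt{33})/4\approx1.686$. Hence, no such parameter rule gives the uniform quadratic estimate known for the min-function. Second, for the parameter $\|T(z)\|^\gamma$ with $1<\gamma\le2$, the worst-case R-order of an individual sequence is exactly the positive root of $q^2=(2-\gamma)q+2$. For the choice $\gamma=4/3$ of Fischer and Strasdat, it equals $(1+\sqrt{19})/3\approx1.786$. All examples have polynomial data of degree at most three.

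2020 *Mathematics Subject Classification.* 65K05, 49M15, 90C33.

*Key words and phrases.* Complementarity system, degenerate solution, nonisolated solution, error bound, Levenberg–Marquardt method, order of convergence, lower bound.

## 1. Introduction

We consider the complementarity system
$$F(x)=0,\quad a(x)\ge0,\quad b(x)\ge0,\quad a(x)^\top b(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ and $a,b:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz continuous Jacobians. Its solutions may be nonisolated. They may also be degenerate, meaning that $a_i(x)=b_i(x)=0$ for some $i\in\mathcal N:=\{1,\dots,p\}$. Slack variables and the Fischer–Burmeister (FB) function $\varphi(c,d):=c+d-\sqrt{c^2+d^2}$ turn (1.1) into
$$T(z):=\begin{pmatrix}H(z)\\ \Phi(u,v)\end{pmatrix}=0,\qquad z=(x,u,v)\in\Omega:=\mathbb R^n\times\mathbb R^p_+\times\mathbb R^p_+,\tag{1.2}$$
with $H(z):=(F(x),a(x)-u,b(x)-v)$ and $\Phi(u,v):=(\varphi(u_i,v_i))_{i\in\mathcal N}$. Let $\mathcal Z$ be the solution set of (1.2). A step of the constrained Levenberg–Marquardt (LM) method minimizes, over $\Omega$, the squared norm of the linearization of $T$ plus $\lambda$ times the squared step length.

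For smooth equations with an error bound, LM methods converge quadratically, both without constraints [6, 11] and with convex constraints [2, 9]. Under error bounds for the active pieces, the constrained LM method and the LP-Newton method retain this rate if (1.1) is reformulated by the min-function [4, 5, 7]. These results are uniform: a single constant serves for all steps taken near the reference solution.

The published orders for the FB function are lower. Behling, Fischer, Schönefeld and Strasdat [3] obtained the R-order 3/2 with modified subproblems for Karush–Kuhn–Tucker systems whose primal solution is isolated. Fischer and Strasdat [8] treated general systems (1.1) under an Index Error Bound Condition. For $\lambda=\|T(z)\|^{4/3}$, they proved that the new iterate $z^+$ satisfies
$$\|z^+-z\|\le C\|T(z)\|^{2/3},\qquad \|T(z^+)\|\le C\|T(z)\|^{4/3},\tag{1.3}$$
and deduced the R-order 4/3. We know of no published improvement of this order and of no published lower bound. The recent lower bounds for Gauss–Newton methods in [12] concern global complexity for smooth systems.

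The present paper gives matching upper and lower bounds of two kinds, both under the assumption of [8].

The first kind concerns estimates which, like (1.3), are uniform in the starting point. Define
$$\theta_0:=1,\qquad\theta_1:=\tfrac85,\qquad\theta_{\nu+1}:=\tfrac12\theta_\nu+2\theta_{\nu-1}.\tag{1.4}$$
Thus $\theta_2=14/5$, $\theta_3=23/5$, and $\theta_\nu$ grows like $\kappa^\nu$ with $\kappa:=(1+\sqrt{33})/4$. Suitable parameters yield $\|T(z^\nu)\|\le C\|T(z^0)\|^{\theta_\nu}$ (Theorem 4.1), and the simple rule $\lambda=\|T(z)\|$ attains the growth factor $\kappa$ (Theorem 4.3). Our main result, Theorem 5.3, shows that $\theta_\nu$ is optimal. For each larger exponent, it provides one system and one curve of starting points that defeat all parameter sequences in $(0,1]$ whose iterates stay in the unit ball around the solution. The parameters may even be chosen with full knowledge of the system. The dimension of the system depends on $\nu$ and on the exponent.

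The second kind concerns the R-order of an individual sequence, where constants may depend on the sequence. For $\lambda=\|T(z)\|^\gamma$ with $1<\gamma\le2$, its worst-case value is exactly $q(2-\gamma)$, where
$$q(c):=\tfrac12\big(c+\sqrt{c^2+8}\big)$$
is the positive root of $q^2=cq+2$ (Theorems 4.4 and 5.5). In particular, the method of [8] has the worst-case R-order $(1+\sqrt{19})/3$, although neither exponent in (1.3) can be increased (Corollary 5.4).

Section 2 describes the method and derives properties of linearized systems. A single step is estimated in Section 3. The convergence results follow in Section 4 and the lower bounds in Section 5.

Norms are Euclidean, and $\mathcal B(z,\delta)$ is a closed ball. The last two blocks of $w\in\mathbb R^{n+2p}$ are denoted by $u(w)$ and $v(w)$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, $C$ may depend on the system, the reference solution, $\gamma$ and $\nu$, but not on the iterates or on $\lambda$. A sequence converges to $\hat z$ with R-order at least $q>1$ if $\|z^k-\hat z\|\le C\exp(-cq^k)$ for some $C,c>0$.

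## 2. The method and its linearized systems

### 2.1. Subproblems

For $c,d\ge0$ and $(\alpha,\beta)$ in Clarke's subdifferential $\partial\varphi(c,d)$, we have the elementary relations
$$(1-\alpha)^2+(1-\beta)^2\le1,\qquad \tfrac12\min\{c,d\}\le\varphi(c,d)=\alpha c+\beta d\le\min\{c,d\}.\tag{2.1}$$
If $(c,d)\ne0$, then $\alpha=1-c/\sqrt{c^2+d^2}$. For $c>0$, this gives
$$\frac{d^2}{2(c^2+d^2)}\le\alpha\le\frac{d^2}{2c^2}.\tag{2.2}$$

Let $z\in\Omega$, $\lambda>0$, and $(\alpha_i,\beta_i)\in\partial\varphi(u_i,v_i)$ be given, and put $L_z(w):=H(z)+H'(z)(w-z)$. By (2.1), the subproblem of [8] reads
$$\min_{w\in\Omega}\ \|L_z(w)\|^2+\sum_{i\in\mathcal N}\big(\alpha_iu_i(w)+\beta_iv_i(w)\big)^2+\lambda\|w-z\|^2.\tag{2.3}$$
Its unique solution is $z^+=(x^+,u^+,v^+)$. We abbreviate
$$\varepsilon:=\|T(z)\|,\quad\eta:=\|\Phi(u,v)\|,\quad s:=\|z^+-z\|,\quad r:=L_z(z^+),\quad\tau_i:=\alpha_iu_i^++\beta_iv_i^+,$$
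and write $\varepsilon^+,\eta^+$ for the residuals at $z^+$. A *run* is a sequence $z^0,z^1,\dots$ generated by (2.3) with parameters $\lambda_0,\lambda_1,\dots$. Along a run, we write $\varepsilon_k,\eta_k,s_k$. A run that reaches $\mathcal Z$ is constant from then on.

### 2.2. The error bound assumption

Fix $z^*=(x^*,u^*,v^*)\in\mathcal Z$. For $I,J\subseteq\mathcal N$, let $T_{IJ}(z):=(H(z),u_I,v_J)$, and let $\mathcal Z_{IJ}$ be the set of zeros of $T_{IJ}$ in $\Omega$.

**Assumption 1** (Index Error Bound Condition [8])**.** For some $\omega,\delta>0$, the inequality $\omega\operatorname{dist}[z,\mathcal Z_{IJ}]\le\|T_{IJ}(z)\|$ holds on $\mathcal B(z^*,\delta)\cap\Omega$ whenever $u_I^*=0$, $v_J^*=0$, and $I\cup J=\mathcal N$.

Exchanging $(a_i,u_i)$ with $(b_i,v_i)$ affects neither the method nor Assumption 1, and there are only finitely many such exchanges. When estimating a single step, we may therefore suppose that $z$ is *ordered*, that is, $v_i\le u_i$ and $\alpha_i\le\beta_i$ for all $i$. Then (2.1) and (2.2) give
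$$\|v\|\asymp\eta,\qquad\beta_i\asymp1,\qquad\alpha_iu_i\lesssim\eta,\qquad\alpha_iu_i^2\lesssim\eta^2.\tag{2.4}$$
Ordered points arbitrarily close to $z^*$ exist only if $v^*=0$. We assume $v^*=0$ in the lemmas of Sections 2 and 3. Let $I_0:=\{i\mid u_i^*=0\}$. For $K\subseteq I_0$, Assumption 1 applies to $T_K:=T_{K\mathcal N}$ and $\mathcal Z_K:=\mathcal Z_{K\mathcal N}$.

### 2.3. Auxiliary results

For points near $z^*$, Taylor's formula yields
$$\|L_z(w)-L_{\bar z}(w)\|\lesssim\|z-\bar z\|\,\big(\|z-\bar z\|+\|w-z\|\big).\tag{2.5}$$
If $\bar z\in\mathcal Z_K$, then $T_K'(\bar z)(w-\bar z)=(L_{\bar z}(w),u_K(w),v(w))$. The first lemma shows that these linearized systems satisfy an error bound uniformly in $\bar z$. Its treatment of implicit equalities is modeled on a known consequence of the constant rank condition in [1].

**Lemma 2.1.** *Suppose that Assumption 1 holds and $K\subseteq I_0$. For all $\bar z\in\mathcal Z_K$ and $w\in\Omega$ sufficiently close to $z^*$, there is $w'\in\Omega$ with*
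$$T_K'(\bar z)(w'-\bar z)=0\qquad\text{and}\qquad\|w'-w\|\lesssim\|T_K'(\bar z)(w-\bar z)\|.$$

*Proof.* Let $\mathcal T(\bar z)$ be the tangent cone to the polyhedron $\Omega$ at $\bar z$, and let $\mathcal C(\bar z):=\mathcal T(\bar z)\cap\ker T_K'(\bar z)$. Given $h\in\mathcal T(\bar z)$, let $z_t$ be a projection of $\bar z+th$ onto $\mathcal Z_K$. By Assumption 1, the quotients $(z_t-\bar z)/t$ have an accumulation point $h'$ as $t\downarrow0$, and
$$h'\in\mathcal C(\bar z),\qquad\omega\|h'-h\|\le\|T_K'(\bar z)h\|.\tag{2.6}$$

Let $K'$ consist of those $i\in I_0$ for which $u_i$ vanishes on $\mathcal C(z^*)$. Then $K\subseteq K'$. Since $\mathcal C(z^*)$ is a convex cone, it contains some $h^*$ with $u_i(h^*)\ge2$ for all $i\in I_0\setminus K'$.

We claim that $\mathcal Z_K$ and $\mathcal Z_{K'}$ coincide near $z^*$. Otherwise, take points $z^j\in\mathcal Z_K\setminus\mathcal Z_{K'}$ converging to $z^*$, with projections $\bar z^j$ onto $\mathcal Z_{K'}$. Let $h$ be an accumulation point of $(z^j-\bar z^j)/\|z^j-\bar z^j\|$. Then $T_K'(z^*)h=0$ and $u_{K'}(h)\ge0$. Assumption 1 for $K'$ gives $\|u_{K'}(h)\|\ge\omega$. Hence $h+h^*\in\mathcal C(z^*)$ and $u_{K'}(h+h^*)\neq0$, contrary to the definition of $K'$.

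For $\bar z$ close to $z^*$, we have $h^*\in\mathcal T(\bar z)$, and (2.6) provides $h''\in\mathcal C(\bar z)$ with $\|h''-h^*\|\le1$. Take $h'$ from (2.6) for $h=w-\bar z$, and set
$$w':=\bar z+h'+\|h'-h\|\,h''.$$
Only $w'\in\Omega$ remains to be checked. We have $v(w')=0$. For $i\in K'$, the claim gives $u_i(\bar z)=0$, so that $u_i(h'),u_i(h'')\ge0$. For $i\in I_0\setminus K'$, the inequality $u_i(h'')\ge1$ gives $u_i(w')\ge u_i(w)\ge0$. For $i\notin I_0$, we have $u_i(w')>0$ because $w'$ is close to $z^*$. ☐

In [8, Lemma 4.1], $z$ is projected onto the set of solutions at which the slack variables that are at most $\rho$ at $z$ vanish. This leaves a linearized residual of order $\rho^2$. We start from such a projection and correct it one index at a time, which lowers the residual to $\varepsilon\rho$.

**Lemma 2.2.** *Suppose that Assumption 1 holds. Let $z\in\Omega$ be ordered and sufficiently close to $z^*$, and let $\rho\ge\varepsilon$ be sufficiently small. Then there is $w\in\Omega$ with $v(w)=0$,*
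$$\|w-z\|\lesssim\rho,\qquad\|L_z(w)\|\lesssim\varepsilon\rho,\qquad\alpha_iu_i(w)\lesssim\varepsilon\rho\quad\text{whenever }u_i\le\rho.$$

*Proof.* Number the indices with $u_i\le\rho$ as $1,\dots,l$, so that $u_0:=0\le u_1\le\dots\le u_l$. They belong to $I_0$. For $0\le j\le l$, let $K_j:=\{1,\dots,j\}$, and let $\bar z^j$ be a projection of $z$ onto $\mathcal Z_{K_j}$. Assumption 1 gives $\|\bar z^j-z\|\lesssim\varepsilon+u_j$.

Starting from $w^l:=\bar z^l$, we construct $w^j\in\Omega$ with
$$T_{K_j}'(\bar z^j)(w^j-\bar z^j)=0,\qquad\|w^j-z\|\lesssim\rho.$$
Given $w^j$, estimate (2.5) shows that
$$\|T'_{K_{j-1}}(\bar z^{j-1})(w^j-\bar z^{j-1})\|=\|L_{\bar z^{j-1}}(w^j)\|\lesssim(\varepsilon+u_j)\rho.$$
Thus, Lemma 2.1 provides $w^{j-1}$ with $\|w^{j-1}-w^j\|\lesssim(\varepsilon+u_j)\rho$.

Put $w:=w^0$. Then $v(w)=0$ and $L_{\bar z^0}(w)=0$, so that $\|L_z(w)\|\lesssim\varepsilon\rho$ by (2.5). For $1\le j\le l$, we have $u_j(w)\le\|w^0-w^j\|\lesssim(\varepsilon+u_j)\rho$. Now (2.4) yields the last assertion. ☐

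## 3. Estimates for a single step

The linearized residual is bounded in [8] by means of the optimal value of (2.3), which produces a factor $\sqrt\lambda$. For smooth equations, this factor is known to be too pessimistic [2, 6]. The optimality conditions give a corresponding improvement here.

**Lemma 3.1.** *Suppose that Assumption 1 holds. If $z\in\Omega$ is ordered and both $z$ and $z^+$ are sufficiently close to $z^*$, then*
$$\|r\|+\|v^+\|\lesssim\lambda s+\varepsilon s+\varepsilon^2.$$

*Proof.* Let $g:=-H'(z)^\top r-\lambda(z^+-z)$. The optimality conditions of (2.3) say that the $x$-block of $g$ vanishes and that
$$u_i(g)\le\alpha_i\tau_i,\qquad v_i(g)\le\beta_i\tau_i,\tag{3.1}$$
with equality if $u_i^+>0$ or $v_i^+>0$, respectively. Since $\beta_i\asymp1$, we get $\|v^+\|\lesssim\|g\|\lesssim\|r\|+\lambda s$. So it suffices to bound $r$.

If the bound fails, there is a sequence of steps with $z,z^+\to z^*$, $r\neq0$, and
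$$\lambda s+\varepsilon s+\varepsilon^2=o(\|r\|).\tag{3.2}$$
Constants may now depend on this sequence. Along a subsequence, $r/\|r\|\to r^*$ and $g/\|r\|\to g^*=-H'(z^*)^\top r^*$. Define
$$K_+:=\{i\mid u_i(g^*)>0\},\qquad K_-:=\{i\mid u_i(g^*)<0\},\qquad K:=K_+\cup K_-.$$
For $i\notin I_0$, we have $u_i(g)=\alpha_i\tau_i=O(\varepsilon^2)$. Thus $K\subseteq I_0$. By (3.1), an entry of $z^+$ eventually vanishes if the corresponding entry of $g^*$ is negative. Therefore,
$$g^{*\top}z^+\gtrsim\|u^+_{K_+}\|=\|u_K^+\|.\tag{3.3}$$

Let $\bar z$ be a projection of $z$ onto $\mathcal Z_K$, and let $e:=\|z-\bar z\|$. The vector $H'(\bar z)^\top r^*+g^*$ tends to zero and is orthogonal to $\ker T_K'(\bar z)$. Moreover, $g^{*\top}\bar z=0$. Multiplying this vector by $w-\bar z$ and using Lemma 2.1, we find
$$r^{*\top}L_{\bar z}(w)+g^{*\top}w=o\big(\|L_{\bar z}(w)\|+\|u_K(w)\|+\|v(w)\|\big)\quad\text{for }w\in\{z,z^+\}.\tag{3.4}$$

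For $w=z$, we have $\|L_{\bar z}(z)\|\lesssim\varepsilon+e^2$, so (3.4) gives $\|u_{K_-}\|\lesssim\varepsilon+e^2+\|u_{K_+}\|$. Since $e\lesssim\varepsilon+\|u_K\|$ by Assumption 1 and $e\to0$, it follows that
$$e\lesssim\varepsilon+\|u_{K_+}\|.\tag{3.5}$$
For $w=z^+$, we have $L_{\bar z}(z^+)=r+O(e(e+s))$ by (2.5). Also, $r^{*\top}r=(1+o(1))\|r\|$ and $\|v^+\|\lesssim\|r\|$. Hence, (3.3) and (3.4) give
$$\|r\|+\|u_K^+\|\lesssim e(e+s).\tag{3.6}$$

If $\|u_{K_+}\|\lesssim\varepsilon$ along a subsequence, then (3.5) and (3.6) contradict (3.2). Otherwise, along a subsequence, some fixed $i\in K_+$ satisfies $\varepsilon=o(u_i)$ and $e\lesssim u_i$. Then $\alpha_i\to0$ by (2.4), and (3.1) yields
$$\|r\|\lesssim u_i(g)\le\alpha_i^2u_i^++o(\|r\|).$$
With (3.6) and (2.4), we obtain $\|r\|\lesssim\alpha_i^2u_i(u_i+s)\lesssim\varepsilon^2+\varepsilon s$. This again contradicts (3.2). ☐

**Theorem 3.2.** *Suppose that Assumption 1 holds. For all $z\in\Omega\setminus\mathcal Z$ sufficiently close to $z^*$ and all $\lambda\in[\varepsilon^2,1]$, the following assertions hold.*

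(a) $\varepsilon\lesssim s\lesssim\varepsilon+\eta\lambda^{-1/4}\lesssim\varepsilon^{1/2}$.

(b) $\eta^+\lesssim(\lambda+\varepsilon)s$ *and* $\varepsilon^+\lesssim(\lambda+s)s$.

(c) *Let $\hat z\in\mathcal Z$, let $\hat c\in(0,1]$ be a lower bound for the positive entries of $u(\hat z)$ and $v(\hat z)$, and let $\|z-\hat z\|\le\hat c/2$. Then*
$$s\lesssim\varepsilon/\hat c\qquad\text{or}\qquad\lambda s^2\lesssim(\lambda+\varepsilon)\eta^2\qquad\text{or}\qquad\lambda s^5\lesssim\eta^4\|z^+-\hat z\|.$$

*Proof.* We may assume that $z$ is ordered. For small $\rho\ge\varepsilon$, take $w$ from Lemma 2.2 and put $\bar\tau_i:=\alpha_iu_i(w)$. Optimality of $z^+$ implies
$$0\le r^\top(L_z(w)-r)+\sum_i\tau_i(\bar\tau_i-\tau_i)+\lambda(z^+-z)^\top(w-z^+).$$
Consequently,
$$\tfrac12\lambda s^2\le\tfrac12\lambda\|w-z\|^2+\|L_z(w)\|^2+\sum_i\min\{\bar\tau_i^2,\tau_i\bar\tau_i\}.$$
If $u_i\le\rho$, then $\bar\tau_i\lesssim\varepsilon\rho$. If $u_i>\rho$, then $\bar\tau_i\lesssim\alpha_iu_i\lesssim\eta^2/u_i$. Since $\varepsilon^2\le\lambda$, we arrive at
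$$\lambda s^2\lesssim\lambda\rho^2+\sum_{i:\,u_i>\rho}\min\Big\{\frac{\eta^4}{u_i^2},\frac{\tau_i\eta^2}{u_i}\Big\}.\tag{3.7}$$

The choice $\rho:=\varepsilon+\eta\lambda^{-1/4}\le\varepsilon+\varepsilon^{1/2}$ gives $s\lesssim\rho$. In particular, $z^+$ is close to $z^*$, and Lemma 3.1 applies. It shows that $\varepsilon\lesssim\|r\|+\|v^+\|+s\lesssim s+\varepsilon^2$, which completes the proof of (a). Lemma 3.1 now reads
$$\|r\|+\|v^+\|\lesssim(\lambda+\varepsilon)s.\tag{3.8}$$
Since $\eta^+\le\|v^+\|$ and $\|H(z^+)\|\lesssim\|r\|+s^2$, assertion (b) follows.

For (c), fix $c>0$ so small that, with $\rho=cs$, the term $\lambda\rho^2$ in (3.7) can be absorbed by the left-hand side. If $cs<\varepsilon$, the first alternative holds. Otherwise, (3.7) provides an index $i$ with
$$u_i>cs,\qquad\lambda s^2\lesssim\eta^4/u_i^2,\qquad\lambda s^3\lesssim\tau_i\eta^2.$$
If $u_i(\hat z)>0$, then $u_i\ge\hat c/2$, and $\eta^4\le\lambda\varepsilon^2$ yields the first alternative. If $u_i(\hat z)=0$, then (2.4) and (3.8) give
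$$\tau_i\lesssim\eta^2s^{-2}\|z^+-\hat z\|+(\lambda+\varepsilon)s,$$
so one of the other two alternatives holds. ☐

For $\lambda=\varepsilon^\gamma$ with $0<\gamma\le2$, assertions (a) and (b) yield
$$s\lesssim\varepsilon^{1-\gamma/4},\qquad\varepsilon^+\lesssim\varepsilon^{\min\{1+3\gamma/4,\ 2-\gamma/2\}}.\tag{3.9}$$
The second exponent has its maximum $8/5$ at $\gamma=4/5$. Its counterpart in [8, Theorem 4.3] is $\min\{1+\gamma/4,\,8/3-\gamma\}$.

## 4. Local convergence orders

By Theorem 3.2, a long step requires a large complementarity residual $\eta$, and the bound for $\eta^+$ can be smaller than that for $\varepsilon^+$. Over several steps, it therefore pays to track both residuals.

### 4.1. Uniform estimates

**Theorem 4.1.** *For every $\nu\ge1$, there are $\ell_0,\dots,\ell_{\nu-1}>0$, depending only on $\nu$, with the following property. If Assumption 1 holds and $z^0\in\Omega\setminus\mathcal Z$ is sufficiently close to $z^*$, then a run with $\lambda_k=\|T(z^0)\|^{\ell_k}$ satisfies*
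$$\|T(z^\nu)\|\lesssim\|T(z^0)\|^{\theta_\nu}\qquad\text{and}\qquad\max_{k\le\nu}\|z^k-z^0\|\lesssim\|T(z^0)\|^{3/4}.$$

*Proof.* Put $t:=\varepsilon_0$, $A_0:=B_0:=1$, and
$$A_{k+1}:=2B_k-\tfrac12A_k,\qquad B_{k+1}:=B_k+\tfrac34A_k.$$
By induction, $1\le A_k\le B_k\le\frac54A_k$. The matrix of this recursion has trace $1/2$ and determinant $-2$. Comparison with (1.4) gives $\theta_\nu=\frac85B_{\nu-1}$.

Set $\ell_k:=A_k$ for $k<\nu-1$. Suppose that $\varepsilon_k\lesssim t^{A_k}$ and $\eta_k\lesssim t^{B_k}$, as is true for $k=0$. For small $t$, we have $\lambda_k\in[\varepsilon_k^2,1]$, and Theorem 3.2 yields
$$s_k\lesssim t^{B_k-A_k/4}\le t^{3/4},\qquad\varepsilon_{k+1}\lesssim t^{A_{k+1}},\qquad\eta_{k+1}\lesssim t^{B_{k+1}}.$$
For $k=\nu-1$, set $\ell_k:=\frac45B_k\le A_k$. Then Theorem 3.2 gives $s_k\lesssim t^{\ell_k}$ and $\varepsilon_\nu\lesssim t^{2\ell_k}=t^{\theta_\nu}$. ☐

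We turn to the rules $\lambda=\varepsilon^\gamma$ with $1\le\gamma\le2$. For them, Theorem 3.2 gives
$$\varepsilon\lesssim s\lesssim\varepsilon+\eta\varepsilon^{-\gamma/4},\qquad\varepsilon^+\lesssim s^2,\qquad\eta^+\lesssim\varepsilon s.\tag{4.1}$$

**Lemma 4.2.** *Let $0<\zeta\le1/2$ and $q:=q(1-2\zeta)$. Define $M:=\varepsilon+\eta\varepsilon^{-\zeta}$ and $W:=M\varepsilon^{1/q}$, with $W:=0$ on $\mathcal Z$. If $0<\varepsilon\le1$, (4.1) holds, and $s\lesssim M$, then the value of $W$ at $z^+$ satisfies $W^+\lesssim W^q$.*

*Proof.* We have $1/q>1/2\ge\zeta$ and $q=1-2\zeta+2/q$. Thus,
$$W^+=(\varepsilon^+)^{1+1/q}+\eta^+(\varepsilon^+)^{1/q-\zeta}\lesssim M^q\big(M^{1+2\zeta}+\varepsilon\big).$$
Because $M\le2\varepsilon^{1-\zeta}$ and $(1-\zeta)(1+2\zeta)\ge1$, the right-hand side is $O(M^q\varepsilon)=O(W^q)$. ☐

**Theorem 4.3.** *Suppose that Assumption 1 holds. Let $1\le\gamma\le2$ and $q:=q(1-\gamma/2)$. Every run with $\lambda_k=\|T(z^k)\|^\gamma$ that starts in $\Omega$ sufficiently close to $z^*$ converges to a solution and satisfies*
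$$\|T(z^k)\|\le\|T(z^0)\|^{(2/3)q^k}\quad\text{for all }k.$$
*For $\gamma=1$, we have $q=\kappa$.*

*Proof.* Lemma 4.2 with $\zeta=\gamma/4$ provides $C\ge1$ such that $CW^+\le(CW)^q$ on a ball around $z^*$ on which Theorem 3.2 is valid. As long as the preceding iterates lie in this ball,
$$\varepsilon_k^{1+1/q}\le W_k\le\big(2C\varepsilon_0^{1+1/q-\zeta}\big)^{q^k}.$$
Since $1+1/q-\zeta>\frac23(1+1/q)$, the asserted estimate follows for small $\varepsilon_0$. Moreover, $s_k\lesssim\varepsilon_k^{1/2}\le\varepsilon_0^{q^k/3}$, and the sum of these bounds tends to zero with $\varepsilon_0$. By induction, all iterates remain in the ball. They form a Cauchy sequence, whose limit lies in $\mathcal Z$. ☐

### 4.2. The R-order of an individual sequence

Close to its limit, a sequence is subject to the further restriction in Theorem 3.2(c). This raises the order when $\gamma<2$.

**Theorem 4.4.** *Suppose that Assumption 1 holds and $1<\gamma\le2$. Every run with $\lambda_k=\|T(z^k)\|^\gamma$ that starts in $\Omega$ sufficiently close to $z^*$ converges to some $\hat z\in\mathcal Z$ with R-order at least $q(2-\gamma)$.*

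*Proof.* Convergence follows from Theorem 4.3. We may assume that no iterate is a solution. In this proof, $k$ is large and constants may depend on the run.

By (4.1), $s_k\lesssim\varepsilon_k+\eta_k^{1/2}$. Hence,
$$s_{k+1}\lesssim\varepsilon_{k+1}^{1/2}\lesssim s_k,\qquad s_{k+2}\lesssim s_{k+1}^2+(\varepsilon_{k+1}s_{k+1})^{1/2}\lesssim s_k^{3/2}.$$
Summation gives
$$\|z^k-\hat z\|\lesssim s_k\lesssim\varepsilon_k^{1/2}.\tag{4.2}$$

Let $\zeta:=(\gamma-1)/2$, $M_k:=\varepsilon_k+\eta_k\varepsilon_k^{-\zeta}$, and $D_k:=\max\{1,s_k/M_k\}$. We claim that
$$D_k^3\le C^2D_{k+1}\tag{4.3}$$
for some $C\ge1$. The first two alternatives of Theorem 3.2(c) give $D_k\lesssim1$, and thus (4.3). The third alternative, (4.2), and $\eta_k\le M_k\varepsilon_k^\zeta$ give
$$\Big(\frac{s_k}{M_k}\Big)^4\lesssim\frac{s_{k+1}}{s_k\varepsilon_k^{1-2\zeta}}\le\frac{D_{k+1}M_{k+1}}{s_k\varepsilon_k^{1-2\zeta}}.$$
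From (4.1) and $\varepsilon_k\lesssim s_k\le2D_k\varepsilon_k^{1-\zeta}$, we obtain
$$M_{k+1}\le\varepsilon_{k+1}+\eta_{k+1}^{1-\zeta}\lesssim s_k^2+(\varepsilon_ks_k)^{1-\zeta}\lesssim D_ks_k\varepsilon_k^{1-2\zeta}.$$
Therefore $D_k^4\lesssim D_kD_{k+1}$, which proves (4.3).

If $\{D_k\}$ is bounded, Lemma 4.2 applies with $q=q(2-\gamma)$. Since $W_k\to0$ and $\varepsilon_k^{1+1/q}\le W_k$, the assertion follows from (4.2). Otherwise, $D_l\ge2C$ for some large $l$, and (4.3) gives $D_{l+j}\ge2^{3^j}$ for all $j$. As $D_k\le1/\varepsilon_k$, estimate (4.2) then shows that the R-order is at least $3$. ☐

## 5. Lower bounds

The examples rest on the following effect. If $v_i$ is much smaller than $u_i$, then $\alpha_i\approx v_i^2/(2u_i^2)$. Because $v_i^+$ cannot be negative, the term $(\alpha_iu_i^++\beta_iv_i^+)^2$ in (2.3) pulls $u_i$ towards zero. It overcomes the regularization once $\alpha_i^2\gtrsim\lambda$, that is, once $u_i\lesssim v_i\lambda^{-1/4}$. We arrange that each such step prepares the next one.

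### 5.1. A class of test systems

**Lemma 5.1.** *Let $x=(\xi,y)\in\mathbb R^p\times\mathbb R^m$, $a(x)=\xi$, and $F(x)=y-\psi(\xi)$ with a polynomial map $\psi$ satisfying $\psi(0)=0$. Suppose that $\|b(x)\|\lesssim\|F(x)\|$ for $\|x\|\le1$. Then $z^*=0$ is a degenerate and nonisolated solution at which Assumption 1 holds. Moreover, $\|v\|\lesssim\|H(z)\|$ on $\mathcal B(0,1)$.*

*Proof.* The last assertion follows from $\|v\|\le\|b(x)-v\|+\|b(x)\|$. For every $\bar\xi\ge0$ near zero, the point $\bar z:=(\bar\xi,\psi(\bar\xi),\bar\xi,0)$ is a solution. Given $z\in\Omega$ near zero and $(I,J)$, let $\bar\xi$ arise from $u$ by setting the entries in $I$ to zero. Then $\bar z\in\mathcal Z_{IJ}$ and $\|z-\bar z\|\lesssim\|H(z)\|+\|u_I\|$. ☐

### 5.2. Arbitrary regularization parameters

As in the classical worst-case examples for first-order methods [10], we use a chain along which the iteration advances by one link per step.

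Let $\nu\ge1$ and $E\subseteq\{0,\dots,\nu-1\}$. The *chain of type $E$* has the variables $\xi_0,\dots,\xi_\nu$ and $y_{-1},\dots,y_{\nu-1}$, and its complementarity pairs are indexed by $0,\dots,\nu$. It is defined by $a(x):=\xi$, $F_{-1}(x):=y_{-1}$, $b_0(x):=0$, and
$$F_j(x):=y_j-\xi_j+\xi_j^2,\qquad b_{j+1}(x):=\begin{cases}F_j(x),&j\notin E,\\-\xi_jF_{j-1}(x),&j\in E,\end{cases}\qquad0\le j<\nu.$$
Lemma 5.1 applies to chains and to finite products of chains. Given $U_0,\dots,U_\nu\in(0,1/4]$, we say that $z\in\Omega$ is *in state $k$* if
$$\xi_j=u_j=U_j\ \ (k\le j\le\nu),\qquad F_j(x)=0\ \ (k\le j<\nu),\qquad v_j=0\ \ (k<j\le\nu).$$

In the next lemma, $z$, $\lambda$ and the $U_j$ depend on a parameter $t\downarrow0$. If the hypotheses hold uniformly over a family of such data, so do the conclusions.

**Lemma 5.2.** *Let $z$ be in state $k<\nu$, let $0<\lambda\le1$, and let $z,z^+\in\mathcal B(0,1)$. Suppose that $U:=U_k\to0$ and $f:=F_{k-1}(x)>0$. If $k\notin E$, put $\Lambda:=\lambda$. If $k\in E$, put $\Lambda:=\lambda+f^2$ and suppose that $\lambda=o(f)$. Finally, suppose that $v_k\gtrsim U\Lambda^{1/4}$. Then, for small $t$, the point $z^+$ is in state $k+1$, and*
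$$\xi_k-\xi_k^+\asymp U,\qquad U^2\lesssim F_k(x^+)\lesssim U,\qquad v_{k+1}^+\gtrsim\begin{cases}\lambda U,&k\notin E,\\ fU,&k\in E.\end{cases}$$

*Proof.* Let $\tilde F_j$ and $\tilde b_j$ be the linearizations of $F_j$ and $b_j$ at $x$, evaluated at $x^+$. Put $r_j:=\tilde b_j-v_j^+$, $h:=U-\xi_k^+$, and $c:=1-2U$. For $j>k$, we have $(\alpha_j,\beta_j)=(0,1)$. Minimization with respect to $v_j^+$ therefore gives
$$v_j^+=\frac{\max\{\tilde b_j,0\}}{2+\lambda},\qquad r_j=\vartheta_j\tilde b_j\ \text{ with }\ \vartheta_j\in[\tfrac12,1]\qquad(j>k).\tag{5.1}$$

*Later links.* For $j>k$, we have $\tilde b_{j+1}=\tilde F_j$ if $j\notin E$, and $\tilde b_{j+1}=-U_j\tilde F_{j-1}$ if $j\in E$. Consider the variables $\xi_j,y_j,u_j,v_{j+1}$ with $j>k$, leaving out $v_{k+2}$ if $k+1\in E$. The squares in (2.3) that involve these variables involve no others and vanish at $z$. Hence, these variables do not change.

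*The variables $y_k$ and $\xi_k$.* We have $\tilde F_k=y_k^+-y_k+ch$. By (5.1), stationarity with respect to $y_k^+$ reads $c_1\tilde F_k+\lambda(y_k^+-y_k)=0$. Here $c_1\in[1,3]$ is the sum of $1$, of $\vartheta_{k+1}$ if $k\notin E$, and of $\vartheta_{k+2}U_{k+1}^2$ if $k+1\in E$. Thus,
$$\tilde F_k=\frac{\lambda ch}{c_1+\lambda}.\tag{5.2}$$
Stationarity with respect to $\xi_k^+$ gives
$$\xi_k^+-u_k^+=\lambda h+cc_1\tilde F_k+\begin{cases}0,&k\notin E,\\ fr_{k+1},&k\in E.\end{cases}\tag{5.3}$$

*Earlier links.* Let $k\in E$, so that $\tilde b_{k+1}=fh-U\tilde F_{k-1}$. Stationarity with respect to $y_{k-1}^+$ reads
$$\tilde F_{k-1}+\chi r_k=Ur_{k+1}-\lambda(y_{k-1}^+-y_{k-1}),$$
where $\chi=1$ if $b_k=F_{k-1}$, and $\chi=0$ otherwise. Suppose that $\chi=1$. If $v_k^+=0$, then $r_k=\tilde F_{k-1}$. If $v_k^+>0$, then stationarity with respect to $v_k^+$ gives
$$\tilde F_{k-1}\ge r_k=\beta_k\tau_k+\lambda(v_k^+-v_k)\ge-\lambda.$$
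In all cases, $|\tilde F_{k-1}|\le|\tilde F_{k-1}+\chi r_k|+\lambda\le U|\tilde b_{k+1}|+3\lambda$. Since $U\to0$ and $\lambda=o(f)$, it follows that
$$\tilde b_{k+1}=(1+o(1))fh+o(fU)\qquad\text{if }k\in E.\tag{5.4}$$

*The length of the step.* For either type of link, (5.1)–(5.4) yield $\xi_k^+-u_k^+=c_2h+o(\Lambda U)$ with $0\le c_2\le2\Lambda\lesssim1$. So $\Delta:=U-u_k^+\le U$ satisfies
$$\Delta=(1+c_2)h+o(\Lambda U).$$
If $u_k^+=0$, then $\Delta=U$. Otherwise, stationarity with respect to $u_k^+$ gives
$$\alpha_k^2(U-\Delta)\le\alpha_k\tau_k=\xi_k^+-u_k^++\lambda\Delta\le3\Lambda\max\{\Delta,0\}+o(\Lambda U).$$
By (2.2) and the hypothesis on $v_k$, we have $\alpha_k^2\gtrsim\Lambda$. Thus $\Delta\asymp U$ in both cases, and hence $h\asymp U$.

Now (5.2) shows that $\tilde F_k\asymp\lambda U$. If $k+1\in E$, then $\tilde b_{k+2}<0$, so $v_{k+2}^+=0$. Therefore, $z^+$ is in state $k+1$. The remaining estimates follow from $F_k(x^+)=\tilde F_k+h^2$, (5.1), and (5.4). ☐

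To treat all parameter sequences at once, we place finitely many chains side by side.

**Theorem 5.3.** *Let $\nu\ge1$ and $\theta>\theta_\nu$. There are a system (1.1) with $n=m+p$ and polynomial data of degree at most three, and points $z^0(t)\in\Omega\setminus\mathcal Z$ with $z^0(t)\to0$ as $t\downarrow0$, such that the following holds.*

(a) *Assumption 1 is satisfied at $z^*=0$.*

(b) *For all sufficiently small $t$, every run $z^0=z^0(t),z^1,\dots,z^\nu$ with $\lambda_0,\dots,\lambda_{\nu-1}\in(0,1]$ that stays in $\mathcal B(0,1)$ satisfies*
$$\|T(z^\nu)\|\ge\|T(z^0)\|^\theta.$$

*Proof.* Fix an integer $N\ge1$. To each word $(i_0,\dots,i_{\nu-1})\in\{0,\dots,N+1\}^\nu$, assign a chain of type $E:=\{k\mid i_k=N+1\}$ and the numbers $A_0:=B_0:=1$,
$$\ell_k:=\frac{\min\{i_k,N\}}{N}A_k,\quad\sigma_k:=B_k-\frac{\ell_k}4,\quad A_{k+1}:=2\sigma_k,\quad B_{k+1}:=\sigma_k+\ell_k+\frac{A_k}N.$$
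By induction, $0<A_k\le2B_k$, $\sigma_k>0$, and $A_k,B_k\le3^k$. Put $U_k:=t^{\sigma_k}$ for $k<\nu$ and $U_\nu:=t$. Start this chain at the point in state $0$ with $y_{-1}=v_0=t$.

Let the system be the product of these $(N+2)^\nu$ chains, and let $z^0(t)$ collect their starting points. Then (a) holds by Lemma 5.1, and $\|T(z^0(t))\|\asymp t$. For any given $\lambda$, subproblem (2.3) splits into the subproblems of the chains.

Consider a run as in (b). Since $A_k$ depends only on $i_0,\dots,i_{k-1}$, we can select a word letter by letter. If $\lambda_k\le t^{(N+1)A_k/N}$, set $i_k:=N+1$. Otherwise, take $i_k\in\{0,\dots,N\}$ with
$$t^{(i_k+1)A_k/N}<\lambda_k\le t^{i_kA_k/N}.$$
We claim that, after $k$ steps, the chain of this word is in state $k$ and satisfies
$$v_k\gtrsim t^{B_k},\qquad t^{A_k}\lesssim F_{k-1}(x)\lesssim t^{A_k/2}.\tag{5.5}$$
This is true for $k=0$. Suppose that it holds for some $k<\nu$. Then $\Lambda\lesssim t^{\ell_k}$ for either type of link, so that $U_k\Lambda^{1/4}\lesssim t^{B_k}\lesssim v_k$. If $k\in E$, we also have $\lambda_k\lesssim t^{A_k/N}f$. Thus, Lemma 5.2 applies and gives the claim for $k+1$. There are finitely many words, so the constants and the threshold for $t$ do not depend on the run. By (5.5) and Lemma 5.1,
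$$\|T(z^\nu)\|\gtrsim t^{\min\{A_\nu,B_\nu\}}.\tag{5.6}$$

It remains to bound this exponent for all words. Define
$$(P_0,Q_0):=(\tfrac25,\tfrac35),\qquad(P_{j+1},Q_{j+1}):=(P_j+2Q_j,\ \tfrac34P_j-\tfrac12Q_j).$$
By induction, $0\le Q_j\le\frac32P_j$. The matrix of this recursion has trace $1/2$ and determinant $-2$, and $(P_1,Q_1)=(8/5,0)$. Hence $P_j+Q_j=\theta_j$. Since $\ell_k\le A_k$,
$$P_jB_{k+1}+Q_jA_{k+1}=P_{j+1}B_k+Q_{j+1}\ell_k+\frac{P_jA_k}N\le P_{j+1}B_k+Q_{j+1}A_k+\frac{3^kP_j}N.$$
Applying this for $j=0,\dots,\nu-1$ with $k=\nu-1-j$, we obtain
$$\min\{A_\nu,B_\nu\}\le P_0B_\nu+Q_0A_\nu\le\theta_\nu+C_\nu/N,$$
where $C_\nu$ depends only on $\nu$. Choose $N$ with $\theta_\nu+C_\nu/N<\theta$. Then (5.6) implies (b). ☐

**Corollary 5.4.** *For $\lambda=\|T(z)\|^\gamma$ with $0<\gamma\le2$, neither exponent in (3.9) can be increased under Assumption 1. In particular, both exponents in (1.3) are sharp.*

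*Proof.* Take the chain with $\nu=1$, $E=\emptyset$, $U_0=t^{1-\gamma/4}$, and $U_1=t$. Start in state $0$ with $y_{-1}=v_0=t$. Then $\varepsilon\asymp t$ and $\lambda\asymp t^\gamma$, and $z^+\to0$ by Theorem 3.2. Lemmas 5.1 and 5.2 give $s\gtrsim U_0$ and $\varepsilon^+\gtrsim U_0^2+\lambda U_0$. ☐

### 5.3. A sequence that attains the worst-case R-order

A chain uses up one complementarity pair per step. For $\gamma>1$, a single pair can be used forever.

**Theorem 5.5.** *For $x=(\xi,y)\in\mathbb R^2$, let*
$$F(x):=y+\xi^2,\qquad a(x):=\xi,\qquad b(x):=-\xi F(x).$$
*Then Assumption 1 holds at $z^*=0$. For every $\gamma\in(1,2]$, there are starting points in $\Omega$ arbitrarily close to $z^*$ whose run with $\lambda_k=\|T(z^k)\|^\gamma$ converges to $z^*$ and satisfies*
$$\|z^k-z^*\|\ge\exp\big(-C\,q(2-\gamma)^k\big)\quad\text{for all }k,$$
*with some $C>0$ depending on the run.*

*Proof.* Assumption 1 follows from Lemma 5.1. Let $\iota:=1$ if $\gamma=2$, and $\iota:=0$ otherwise. With $f:=F(x)$ and $\lambda=\varepsilon^\gamma$, define $\mu(z):=\alpha f/\lambda-\iota$. For $\delta>0$, let $\mathcal R_\delta$ be the set of all $z\in\Omega$ with
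$$0<f\le\delta u,\qquad u\le\delta,\qquad v\le\delta f,\qquad|\xi-u|\le\delta f,\qquad3\le\mu(z)\le5.$$
The estimates below are uniform on $\mathcal R_\delta$, with constants independent of $\delta$, and $o(\cdot)$ refers to $\delta\downarrow0$. On $\mathcal R_\delta$, we have
$$\varepsilon=(1+o(1))f,\qquad f^2=(\iota+o(1))\lambda,\qquad\beta=1+o(1),\qquad v^2/u^2\asymp\alpha\asymp f^{\gamma-1}.\tag{5.7}$$

*Optimality conditions.* Put $h:=\xi-\xi^+$. The components of $r$ are
$$r_1=f+y^+-y-2\xi h,\qquad r_2=\xi^+-u^+,\qquad r_3=-\xi r_1+fh-v^+.$$
Stationarity with respect to $y^+$ and $\xi^+$ gives
$$(1+\lambda)r_1=\xi r_3+\lambda(f-2\xi h),\qquad r_2=\lambda h+fr_3+2\lambda\xi(y^+-y).\tag{5.8}$$
Moreover,
$$\alpha\tau\ge r_2+\lambda(u-u^+),\qquad\beta\tau\ge r_3+\lambda(v-v^+),\tag{5.9}$$
with equality if $u^+>0$ or $v^+>0$, respectively.

The feasible point with $\xi^+=u^+=v^+=r_1=0$ has the objective value $O(\lambda u^2)$. So the minimizer satisfies $|h|+u^+\lesssim u$ and $r_3=o(u)$. The first equation in (5.8) now yields $r_1=o(u^2)$, $y^+-y=o(u)$, and
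$$(1+o(1))r_3=fh-v^++o(fu).\tag{5.10}$$
If $v^+>0$, then $r_3\ge-\lambda v=o(fu)$ by (5.9). In any case, (5.10) shows that $v^++|r_3|\lesssim fu$. Then (5.8) gives
$$r_2=\lambda h+fr_3+o(\lambda u)=O(\lambda u),\qquad h=u-u^++o(u).\tag{5.11}$$
Finally, (5.9) implies $\alpha^2u^+\lesssim\lambda u$, that is, $\alpha u^+\lesssim fu$.

*The rescaled step.* We have shown that
$$X:=\frac{\alpha u^+}{fu},\qquad Y:=\frac{v^+}{fu},\qquad S:=\frac hu$$
are bounded. Divide the inequalities in (5.9) by $\lambda u$ and $fu$, respectively. By (5.7), (5.10), and (5.11), every accumulation point of $(X,Y,S,\mu)$ as $\delta\downarrow0$ satisfies
$$S=1-\frac{\iota X}{\mu+\iota},\qquad(\mu+\iota)(X+Y)\ge2S+\iota(S-Y),\qquad X+2Y\ge S.$$
The first inequality is an equality if $u^+>0$ along the underlying sequence, in particular if $X>0$. The second is an equality if $Y>0$.

If $Y=0$, then $X\ge S$ forces $X>0$. This leads to $(\mu+\iota)X=(2+\iota)S\le(2+\iota)X$, contrary to $\mu\ge3$. Hence $Y>0$ and $S=X+2Y$, and the first inequality becomes
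$$(\mu-2)X+(\mu-4)Y\ge0.$$
For $\mu=3$, it gives $X\ge Y>0$. For $\mu=5$, it is strict. By compactness, for small $\delta$, we conclude that
$$h\asymp u,\qquad fu\lesssim v^+\le(\tfrac12+o(1))fh,\qquad f^+:=F(x^+)=r_1+h^2=(1+o(1))h^2.\tag{5.12}$$
Furthermore, $\alpha u^+\asymp fu$ if $\mu(z)=3$, and $u^+=0$ if $\mu(z)=5$. From (5.11) and (5.12), we get $\varepsilon^+=(1+o(1))f^+$. Writing $\alpha^+$ for the value of $\alpha$ at $z^+$, we thus have
$$\mu(z^+)+\iota\asymp\alpha^+u^{2-2\gamma}.\tag{5.13}$$

*Return to $\mathcal R_\delta$.* For small $\delta$ and $z\in\mathcal R_\delta$, we verify three properties.

1) If $\mu(z)=3$, then $\mu(z^+)<3$. Indeed, (2.2) gives $\alpha^+\lesssim(v^+/u^+)^2\lesssim\alpha^2$. So the right-hand side of (5.13) is $O((f/u)^{2\gamma-2})=o(1)$.

2) If $\mu(z)=5$, then $\mu(z^+)>5$. This follows from (5.13) because $\alpha^+=1$.

3) If $3\le\mu(z^+)\le5$, then $z^+\in\mathcal R_\delta$ and
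$$u^+\asymp fu^{2-\gamma}=o(u).\tag{5.14}$$
To see this, note that $\alpha^+\asymp u^{2\gamma-2}=o(1)$ by (5.13). Hence $v^+/u^+\asymp u^{\gamma-1}$ by (2.2), which proves (5.14). Then $h=(1+o(1))u$, and (5.11) and (5.12) yield
$$v^+/f^+\le(\tfrac12+o(1))f/u\le\delta,\qquad|\xi^+-u^+|/f^+\lesssim f^\gamma/u=o(\delta).$$
By (5.7), $u\lesssim\delta f^{(3-\gamma)/2}$. As $\gamma(3-\gamma)\ge2$, we obtain $f^+/u^+\asymp u^\gamma/f\lesssim\delta^\gamma=o(\delta)$. Thus $z^+\in\mathcal R_\delta$.

*Choice of the starting point.* Fix a sufficiently small $\delta$. For $f>0$, consider the curve
$$\xi=u=t\delta f^{(3-\gamma)/2},\qquad y=f-\xi^2,\qquad v=\delta f,\qquad t\in[\tfrac14,\tfrac12].$$
As $f\downarrow0$, it shrinks to $z^*$, and $\mu+\iota$ tends to $(1+2\delta^2)^{-\gamma/2}/(2t^2)$. So, for small $f$, some compact interval of parameters $t$ gives points $z^0(t)\in\mathcal R_\delta$ at which $\mu$ takes all values in $[3,5]$.

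The maps $z\mapsto z^+$ and $z\mapsto\mu(z^+)$ are continuous on $\mathcal R_\delta$, since $u$, $v^+$ and $f^+$ are positive there. Suppose that, on a compact interval, $z^k(t)\in\mathcal R_\delta$ depends continuously on $t$ and $\mu(z^k(t))$ takes all values in $[3,5]$. By 1)–3) and the intermediate value theorem, the same is true of $z^{k+1}(t)$ on a compact subinterval. A common point of these nested intervals yields a run that never leaves $\mathcal R_\delta$.

Let $u^k$ be the $u$-component of its $k$th iterate. By (5.12) and (5.14), $z^k\to0$ and
$$u^{k+1}\asymp(u^k)^{2-\gamma}(u^{k-1})^2\qquad(k\ge1).$$
For a large constant $C_0$, the numbers $l_k:=C_0-\ln u^k$ therefore satisfy $l_{k+1}\le(2-\gamma)l_k+2l_{k-1}$. Hence $l_k\le Cq(2-\gamma)^k$. Since $\|z^k\|\ge u^k$, the proof is complete. ☐

## 6. Final remarks

Under the Index Error Bound Condition, the uniform one-step order 4/3 of [8] can be raised to 8/5 by taking $\lambda=\|T(z)\|^{4/5}$. No rule with $\lambda\in(0,1]$ that keeps the iterates near the solution does better for all systems. Over many steps, the best uniform order per step is $(1+\sqrt{33})/4$, and $\lambda=\|T(z)\|$ attains it. Both values exceed the order 3/2 of [3], and neither needs an isolated primal solution.

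For individual sequences, the worst-case R-order decreases on $1<\gamma\le2$, passing through $(1+\sqrt{19})/3$ at $\gamma=4/3$ and reaching $\sqrt2$ at the exponent $\gamma=2$ used in [9]. Orders above $\kappa$ are consistent with Theorem 5.3, because the constants in Theorem 4.4 depend on the sequence and the systems in Theorem 5.3 grow with $\nu$.

Our lower bounds use specially chosen starting points and make no statement about typical ones. They concern exact solutions of (2.3) with a scalar regularization parameter. Subproblems with other regularization terms or modified Jacobians are not covered.

## References

[1] R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, *Two new weak constraint qualifications and applications*, SIAM Journal on Optimization **22** (2012), 1109–1135.

[2] R. Behling and A. Fischer, *A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods*, Optimization Letters **6** (2012), 927–940.

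[3] R. Behling, A. Fischer, K. Schönefeld and N. Strasdat, *A special complementarity function revisited*, Optimization **68** (2019), 65–79.

[4] F. Facchinei, A. Fischer and M. Herrich, *A family of Newton methods for nonsmooth constrained systems with nonisolated solutions*, Mathematical Methods of Operations Research **77** (2013), 433–443.

[5] F. Facchinei, A. Fischer and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Mathematical Programming **146** (2014), 1–36.

[6] J. Y. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption*, Computing **74** (2005), 23–39.

[7] A. Fischer, M. Herrich, A. F. Izmailov and M. V. Solodov, *Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions*, Computational Optimization and Applications **63** (2016), 425–459.

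[8] A. Fischer and N. Strasdat, *An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions*, Pure and Applied Functional Analysis **8** (2023), 1039–1054.

[9] C. Kanzow, N. Yamashita and M. Fukushima, *Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints*, Journal of Computational and Applied Mathematics **172** (2004), 375–397.

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, Boston, 2004.

[11] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, in: Topics in Numerical Analysis, Computing Supplementa, G. Alefeld and X. Chen (eds.), vol. 15, Springer, Vienna, 2001, pp. 239–249.

[12] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, preprint, arXiv:2612.00355, 2026.
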